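# Dynamic Equilibria in Time-Varying Networks via Greedy Packet Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash flows over time describe traffic in which every particle takes a quickest route through a network of point queues. Pham and Sering proved that these equilibria exist in networks with one source and one sink whose capacities, speed limits and inflow rate are right-constant functions of time. Their proof obtains thin flows from Kakutani's fixed point theorem and concatenates them by transfinite induction. We give a short proof that uses no thin flows, no fixed point theorem and no transfinite induction. Small packets reserve earliest-arrival routes one after another, and every subsequential limit of these routings, as the packet size tends to zero, is a Nash flow over time. Right-constancy is not needed: the proof covers positive capacities and speed limits and a non-negative inflow rate that are locally integrable and have unbounded integrals.

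## 1 Introduction

Road networks change while they are being used. Lanes are closed and reopened, speed limits depend on the hour, and demand rises and falls. Drivers who know these patterns take them into account, together with the congestion caused by everybody else. Before an equilibrium model of such traffic can predict anything, one has to know that it has an equilibrium.

Pham and Sering [12] formulated such a model and proved that equilibria exist. The purpose of this paper is to derive their theorem from a simple observation. If all travelers start at the same node and reach each node of their route as early as possible, then nobody is delayed by a traveler who departs later. Discrete travelers can therefore be routed one at a time, and it only remains to let their size tend to zero.

### 1.1 Related Work

The model combines the flows over time of Ford and Fulkerson [5] with the queues of Vickrey [15]. For constant networks, Koch and Skutella [8] described the derivatives of Nash flows over time by *thin flows with resetting* and proposed to build equilibria phase by phase. Cominetti, Correa and Larré [3] completed this to an existence proof, using Kakutani's theorem for a single phase and Zorn's lemma to join the phases. Pham and Sering [12] carried this proof over to time-varying networks. Recently, Cominetti et al. [2] reduced the thin flows of constant networks to linear exchange markets and obtained a strongly polynomial algorithm for them. This removes the fixed point theorem from a single phase, but the phases, possibly infinitely many, still have to be joined.

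A second approach applies an existence theorem in infinite dimensions. Zhu and Marcotte [16] and Cominetti et al. [3, Section 5] solve variational inequalities over path flows, and Meunier and Wagner [10] use a theorem on games with a continuum of players. These proofs need travel times to depend continuously on the path flows. In return they allow several sources and sinks, which we do not. Graf et al. [6] combine an arc-based variational inequality with Zorn's lemma for the related prediction equilibria.

Our discrete construction rests on a known idea. Equilibria of packet routing games were obtained by assigning earliest-arrival paths in sequence by Hoefer et al. [7], Scarsini, Schröder and Tomala [13] and Cao et al. [1]. Reserving capacity along such paths is also an evacuation heuristic of Lu, George and Shekhar [9]. Passing capacity and non-idling constraints to a subsequential limit is the fluid limit method of queueing theory; see Dai [4].

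The closest earlier results concern the convergence of packet models. Sering, Vargas Koch and Ziemke [14] proved convergence to flows over time for prescribed routes. Olver, Sering and Vargas Koch [11] proved that packet equilibria converge to the Nash flow over time in constant networks with constant inflow. In that setting their conclusion is stronger than ours, but their proof builds on the theory of exact equilibria, including thin flows, uniqueness and long-term behavior. We argue in the opposite direction and use packets to show that an exact equilibrium exists.

### 1.2 Overview and Contribution

We give a self-contained proof of the main result of Pham and Sering [12, Theorem 4], the existence of Nash flows over time in time-varying networks with one source and one sink. We keep the standing assumptions of their model and drop the additional hypothesis that the data are right-constant.

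Sections 2 and 3 recall the model and the equilibrium condition. In Section 4 we replace each capacity by a timetable of exit slots and let packets reserve these slots greedily. In Section 5 we pass to the limit. The point of the timetable is that the equation defining the exit time of an arc becomes a count of slots, and this count survives in the limit. Thus we never differentiate an exit time or an earliest arrival time, and we need no structural results on equilibria. The analytic tools are Helly's selection theorem and basic Lebesgue theory. Two routine lemmas are proved in the appendix.

## 2 Flow Dynamics

We use the model of [12]. A *time-varying network* is a finite directed graph $G=(V,E)$ with a source $s$ and a sink $t\neq s$ in which every node is reachable from $s$. Each arc $e$ has a capacity $\nu_e\colon[0,\infty)\to(0,\infty)$ and a speed limit $\lambda_e\colon[0,\infty)\to(0,\infty)$. Flow enters at $s$ at rate $r\colon[0,\infty)\to[0,\infty)$. These functions are locally integrable, and their integrals

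$$N_e(\theta):=\int_0^\theta\nu_e(\xi)\,d\xi,\qquad \Lambda_e(\theta):=\int_0^\theta\lambda_e(\xi)\,d\xi,\qquad R(\theta):=\int_0^\theta r(\xi)\,d\xi$$

tend to infinity with $\theta$. In particular, $N_e$ and $\Lambda_e$ are increasing homeomorphisms of $[0,\infty)$. The existence theorem of [12] also requires $\nu_e$, $\lambda_e$ and $r$ to be *right-constant*, that is, constant on some interval $[\theta,\theta+\varepsilon)$ for each $\theta$. We do not assume this.

**Transit times.** All arcs have length $1$. A particle that enters $e$ at time $\theta$ reaches the queue at the end of the arc after the *transit time* $\tau_e(\theta)$, namely at time

$$\sigma_e(\theta):=\theta+\tau_e(\theta)=\Lambda_e^{-1}\bigl(\Lambda_e(\theta)+1\bigr).$$

The function $\sigma_e$ is continuous and strictly increasing, and $\sigma_e(\theta)>\theta$. The *speed ratio* is $\gamma_e(\theta):=\lambda_e(\theta)/\lambda_e(\sigma_e(\theta))$.

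**Lemma 1.** *Images and preimages of null sets under $\sigma_e$ are null sets, and $\sigma_e'=\gamma_e$ almost everywhere.*

The formula for the derivative is from [12]. A proof of the lemma is given in the appendix.

**Flows over time.** A *flow over time* consists of non-negative, locally integrable inflow and outflow rates $f=(f_e^+,f_e^-)_{e\in E}$, with cumulative flows $F_e^\pm(\theta):=\int_0^\theta f_e^\pm(\xi)\,d\xi$. It is *feasible* if three conditions hold. First, the *queue sizes* are non-negative:

$$z_e(\sigma_e(\theta)):=F_e^+(\theta)-F_e^-(\sigma_e(\theta))\ge 0\qquad\text{for all }\theta\geq 0. \tag{1}$$

For $\theta=0$ this says that no flow leaves $e$ before time $\tau_e(0)$. Second, for almost all $\theta$ flow is conserved at the nodes:

$$\sum_{e\in\delta_v^+}f_e^+(\theta)-\sum_{e\in\delta_v^-}f_e^-(\theta)=\begin{cases}r(\theta)&\text{if }v=s,\\ 0&\text{if }v\in V\setminus\{s,t\}.\end{cases} \tag{2}$$

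Third, for almost all $\theta$ the queues operate at capacity:

$$f_e^-(\sigma_e(\theta))=\begin{cases}\nu_e(\sigma_e(\theta))&\text{if }z_e(\sigma_e(\theta))>0,\\ \min\bigl\{f_e^+(\theta)/\gamma_e(\theta),\ \nu_e(\sigma_e(\theta))\bigr\}&\text{otherwise.}\end{cases} \tag{3}$$

In [12] the rates are also taken to be bounded. This property has to come from the data, since by (2) an unbounded $r$ forces unbounded rates. The rates we construct are bounded on every interval on which $r$ and the capacities are bounded.

**Exit times.** A particle that enters $e$ at time $\theta$ leaves once the queue in front of it has been served. Its *exit time* $T_e(\theta)\ge\sigma_e(\theta)$ is the unique number with

$$N_e(T_e(\theta))-N_e(\sigma_e(\theta))=F_e^+(\theta)-F_e^-(\sigma_e(\theta)). \tag{4}$$

By (3) and Lemma 1, a feasible flow has $f_e^-\le\nu_e$ almost everywhere. Hence $N_e\circ T_e=F_e^++(N_e-F_e^-)\circ\sigma_e$ is non-decreasing, and so is $T_e$.

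## 3 Nash Flows Over Time

Earliest arrival times, for particles and for packets alike, are given by Bellman's equations. The following standard fact is proved in the appendix. Paths are always simple.

**Lemma 2.** *For each arc $e$ let $g_e\colon[0,\infty)\to[0,\infty)$ be non-decreasing with $g_e(\theta)>\theta$ for all $\theta$. For every departure time $a_s\ge0$ the system*

$$a_v=\min_{e=uv\in E}g_e(a_u)\qquad\text{for all }v\ne s \tag{5}$$

*has exactly one solution. It satisfies $a_v\geq a_s$ and is non-decreasing in $a_s$ and in the functions $g_e$. Every node is reached from $s$ by a path of* tight *arcs, that is, arcs $e=uv$ with $a_v=g_e(a_u)$.*

Particles are identified with the numbers $\phi\ge0$. Particle $\phi$ departs at time

$$\ell_s(\phi):=\min\{\theta\ge0\mid R(\theta)=\phi\}.$$

The function $\ell_s$ is increasing, and it has jumps if $r$ vanishes on an interval. Given a feasible flow over time, the *earliest arrival times* $(\ell_v(\phi))_{v\in V}$ are the solution of (5) for $g_e=T_e$ and departure time $\ell_s(\phi)$. An arc $e=uv$ is *active* for $\phi$ if $\ell_v(\phi)=T_e(\ell_u(\phi))$. Let $\Phi_e$ be the set of particles for which $e$ is active.

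**Definition 1 ([12, Definition 1]).** A feasible flow over time is a *Nash flow over time* if

$$f_e^+(\theta)>0\ \Longrightarrow\ \theta\in\ell_u(\Phi_e)\qquad\text{for all }e=uv\in E\text{ and almost all }\theta\ge0. \tag{N}$$

## 4 Packet Routings

Fix a positive integer $n$. We cut the inflow into *packets* $k=1,2,\dots$ of volume $1/n$, where packet $k$ departs at time $a_s^k:=\ell_s(k/n)$. Exactly $\lfloor nR(\theta)\rfloor$ packets depart by time $\theta$.

**Slots.** The *slots* of arc $e$ are the times $N_e^{-1}(j/n)$ for $j=1,2,\dots$ Each slot lets one packet leave the arc. The number of slots in any interval with endpoints $\alpha\le\beta$ differs from $n\,(N_e(\beta)-N_e(\alpha))$ by at most $1$.

**Greedy reservations.** The packets choose their routes in the order of departure. When it is the turn of packet $k$, let

$$g_e^k(\theta):=\text{the first slot of $e$ in $[\sigma_e(\theta),\infty)$ not reserved by packets }1,\dots,k-1.$$

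These functions satisfy the hypotheses of Lemma 2. Let $(a_v^k)_{v\in V}$ be the resulting solution of (5) with departure time $a_s^k$, and put

$$b_e^k:=g_e^k(a_u^k)\qquad\text{for every arc }e=uv\in E.$$

Packet $k$ picks any $s$-$t$-path of tight arcs. On each arc $e=uv$ of this path it reserves the slot $b_e^k$. It *enters* $e$ at time $a_u^k$ and *leaves* $e$ at time $b_e^k=a_v^k$. We call the outcome the *$n$-th routing*.

**Cumulative flows.** Let $F_{e,n}^+(\theta)$ and $F_{e,n}^-(\theta)$ be the volume of the packets that enter and leave $e$, respectively, at or before time $\theta$. Since $b_e^k\ge\sigma_e(a_u^k)$ and $a_u^k\ge a_s^k$, we have

$$F_{e,n}^-(\theta)\le F_{e,n}^-(\sigma_e(\theta))\le F_{e,n}^+(\theta)\le R(\theta). \tag{6}$$

Packets follow $s$-$t$-paths and never wait at a node. So no packet uses an arc leaving $t$, and

$$\sum_{e\in\delta_v^+}F_{e,n}^+(\theta)-\sum_{e\in\delta_v^-}F_{e,n}^-(\theta)=\begin{cases}\lfloor nR(\theta)\rfloor/n&\text{if }v=s,\\ 0&\text{if }v\in V\setminus\{s,t\}.\end{cases} \tag{7}$$

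We need four further properties. As usual, $F(\theta-)$ denotes a left limit.

**Lemma 3.** *Let $e=uv$ be an arc, let $0\le\alpha\le\beta$, and let $k$ be any packet, whether or not it uses $e$.*

(i) *Capacity:* $F_{e,n}^-(\beta)-F_{e,n}^-(\alpha)\le N_e(\beta)-N_e(\alpha)+1/n$.

(ii) *No idling: if $\sigma_e(a_u^k)\le\alpha\le\beta\le b_e^k$, then* $F_{e,n}^-(\beta)-F_{e,n}^-(\alpha)\ge N_e(\beta)-N_e(\alpha)-1/n$.

(iii) *Bounded delay:* $N_e(b_e^k)\le N_e(\sigma_e(a_u^k))+R(a_s^k)$.

(iv) *No overtaking:* $F_{e,n}^+(a_u^k-)\le F_{e,n}^-(b_e^k)$ *and* $F_{e,n}^-(b_e^k-)\le F_{e,n}^+(a_u^k)$.

*Proof.* Different packets leave $e$ at different slots, which gives (i).

By the definition of $b_e^k$, every slot in $[\sigma_e(a_u^k),b_e^k)$ is reserved by one of the packets $1,\dots,k-1$. In the situation of (ii), a packet therefore leaves $e$ at every slot in $(\alpha,\beta)$, which gives (ii). Moreover, $[\sigma_e(a_u^k),b_e^k)$ contains at most $k-1$ slots. This gives (iii), because $k/n=R(a_s^k)$.

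As $k$ grows, the departure time increases and free slots only disappear. By Lemma 2, both $a_u^k$ and $b_e^k=g_e^k(a_u^k)$ are thus non-decreasing in $k$. So a packet $j$ that enters $e$ strictly before $a_u^k$ has $j<k$ and leaves at time $b_e^j\le b_e^k$. Likewise, a packet $j$ that leaves $e$ strictly before $b_e^k$ has $j<k$ and entered at time $a_u^j\le a_u^k$. This is (iv). ∎

## 5 Constructing Nash Flows Over Time

Helly's selection theorem states that a sequence of non-decreasing functions on $[0,\infty)$ that is uniformly bounded on each bounded interval has a pointwise convergent subsequence. By (6) it applies to each of the finitely many sequences $(F_{e,n}^\pm)_n$. From now on $n$ runs through a subsequence along which all of them converge. We call the limits $F_e^\pm$. They are non-decreasing and vanish at $0$.

By Lemma 3 (i), the increments of $F_e^-$ are at most those of $N_e$. For $e=uv$, the limit of (7) then shows that the increments of $F_e^+$ are at most those of $R+\sum_{e'\in\delta_u^-}N_{e'}$. (If $u=t$, then $F_e^+=0$.) Hence the functions $F_e^\pm$ are locally absolutely continuous, and they are the integrals of rates $f_e^\pm$ with

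$$0\le f_e^-\le\nu_e\qquad\text{and}\qquad 0\le f_e^+\le r+\sum_{e'\in\delta_u^-}\nu_{e'}. \tag{8}$$

Since the limits are continuous, we also have

$$F_{e,n}^\pm(\theta_n)\to F_e^\pm(\theta)\quad\text{and}\quad F_{e,n}^\pm(\theta_n-)\to F_e^\pm(\theta)\qquad\text{whenever }\theta_n\to\theta. \tag{9}$$

Indeed, for each $\varepsilon>0$ both terms eventually lie between $F_{e,n}^\pm(\theta-\varepsilon)$ and $F_{e,n}^\pm(\theta+\varepsilon)$, where cumulative flows are $0$ at negative times.

**Lemma 4.** *The flow over time $f=(f_e^+,f_e^-)_{e\in E}$ is feasible.*

*Proof.* The limit of (6) gives (1), and differentiating the limit of (7) gives (2).

For (3), fix $e$ and write $\alpha=\sigma_e(\theta)$. By Lemma 1 and Lebesgue's differentiation theorem, almost every $\theta>0$ satisfies

$$(F_e^+)'(\theta)=f_e^+(\theta),\qquad \sigma_e'(\theta)=\gamma_e(\theta),\qquad (F_e^-)'(\alpha)=f_e^-(\alpha),\qquad N_e'(\alpha)=\nu_e(\alpha).$$

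Consider such a $\theta$.

*Case 1: $z_e(\alpha)=0$.* The non-negative function $F_e^+-F_e^-\circ\sigma_e$ has a minimum at $\theta$, so its derivative vanishes there. This means $f_e^-(\alpha)=f_e^+(\theta)/\gamma_e(\theta)$. Together with $f_e^-(\alpha)\le\nu_e(\alpha)$ we obtain (3).

*Case 2: $z_e(\alpha)>0$.* Every $\beta>\alpha$ close enough to $\alpha$ satisfies $F_e^+(\theta)>F_e^-(\beta)$. For large $n$, some packet of the $n$-th routing therefore enters $e$ by time $\theta$ and leaves after time $\beta$. Applying Lemma 3 (i) and (ii) with this packet and letting $n\to\infty$ gives

$$F_e^-(\beta)-F_e^-(\alpha)=N_e(\beta)-N_e(\alpha).$$

Dividing by $\beta-\alpha$ and letting $\beta\downarrow\alpha$ yields $f_e^-(\alpha)=\nu_e(\alpha)$. ∎

Let $T_e$ be the exit times of $f$. Next we show that the arrival times of packets approach earliest arrival times with respect to $f$.

**Lemma 5.** *For all large $n$ let $k_n$ be a packet of the $n$-th routing, and suppose that the departure times $a_s^{k_n}$ are bounded. Then, along a subsequence, $(a_v^{k_n})_{v\in V}$ converges to a solution $(a_v)_{v\in V}$ of (5) for $g_e=T_e$, and $b_e^{k_n}\to T_e(a_u)$ for every arc $e=uv$.*

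*Proof.* Let $e=uv$. If $a_u^{k_n}$ is bounded, then so is $b_e^{k_n}$ by Lemma 3 (iii), and for $v\neq s$ so is $a_v^{k_n}\le b_e^{k_n}$. Every node is reachable from $s$, so all these sequences are bounded. Pass to a subsequence along which $a_v^{k_n}\to a_v$ and $b_e^{k_n}\to b_e$ for all nodes and arcs. Then $a_v=\min_{e=uv}b_e$ for $v\neq s$, and it remains to show that $b_e=T_e(a_u)$.

By (9) we may take limits in Lemma 3. Parts (i) and (ii), with $\alpha=\sigma_e(a_u^{k_n})$ and $\beta=b_e^{k_n}$, give

$$N_e(b_e)-N_e(\sigma_e(a_u))=F_e^-(b_e)-F_e^-(\sigma_e(a_u)).$$

Part (iv) gives $F_e^-(b_e)=F_e^+(a_u)$. Hence $b_e$ satisfies the equation (4) that defines $T_e(a_u)$. ∎

We can now prove the existence theorem.

**Theorem 1.** *Every time-varying network as defined in Section 2 has a Nash flow over time whose rates satisfy (8). In particular, this holds for networks with right-constant speed limits, capacities and inflow rate.*

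*Proof.* By Lemma 4 it suffices to verify (N) for $f$. Fix an arc $e=uv$. Since $f_e^+=(F_e^+)'$ almost everywhere, it is enough to show that all but countably many $\theta$ with $(F_e^+)'(\theta)>0$ lie in $\ell_u(\Phi_e)$.

For such a $\theta$ and any $\varepsilon>0$ we have $F_e^+(\theta+\varepsilon)>F_e^+(\theta)$. So for large $n$ some packet of the $n$-th routing enters $e$ during $(\theta,\theta+\varepsilon]$. Let $k_n$ be the first packet that enters $e$ after time $\theta$. Then

$$a_s^{k_n}\le a_u^{k_n}\to\theta\qquad\text{and}\qquad a_v^{k_n}=b_e^{k_n}.$$

Passing to the subsequence of Lemma 5, we obtain a solution $a$ of (5) for the exit times of $f$ with

$$a_u=\theta\qquad\text{and}\qquad a_v=T_e(a_u).$$

Put $\phi:=R(a_s)=\lim k_n/n$. If $a_s=\ell_s(\phi)$, then $a_w=\ell_w(\phi)$ for all nodes $w$ by the uniqueness in Lemma 2. Thus $e$ is active for $\phi$, and $\theta=\ell_u(\phi)\in\ell_u(\Phi_e)$.

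Otherwise, $a_s=\lim\ell_s(k_n/n)$ is a one-sided limit of the monotone function $\ell_s$ at one of its jumps. There are only countably many such values $a_s$, and by Lemma 2 each of them determines $\theta=a_u$. So this case occurs for only countably many $\theta$. ∎

**Example.** Take two parallel arcs $e_1,e_2$ from $s$ to $t$ with transit times $1$ and $2$, and let $r=2$. The capacity of $e_1$ drops from $1$ to $1/2$ at time $4$, and $e_2$ has capacity $2$. For $n=1$, packet $k$ departs at time $k/2$. The slots of $e_1$ are $1,2,3,4,6,8,\dots$, and those of $e_2$ are the positive multiples of $1/2$. If ties are broken in favor of $e_1$, the packets reserve the slots printed in bold.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $b^k_{e_1}$ | **2** | **3** | 4 | **4** | 6 | 6 | 6 | **6** |
| $b^k_{e_2}$ | 2.5 | 3 | **3.5** | 4 | **4.5** | **5** | **5.5** | 6 |

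The three phases of the Nash flow over time are already visible. Arc $e_1$ receives all of the inflow during $[0,1)$, half of it during $[1,2)$, and a quarter of it afterwards.

## 6 Conclusion and Open Problems

We obtained Nash flows over time in networks with one source and one sink from a greedy rule and a compactness argument. The single source is essential: it orders the packets in the same way at every node, which is what Lemma 3 (iv) uses. We neither use nor reprove the separate result of [12] that the derivatives of every Nash flow over time are thin flows. Unlike the construction given there, ours does not produce a decomposition into linear phases.

The argument also gives no rate of convergence. Do the arrival times of the packets converge without passing to a subsequence in every time-varying network? If so, how large must $n$ be for a given accuracy when the data are piecewise constant?

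## 7 Appendix: Technical Proofs

*Proof of Lemma 1.* The measure $\mu$ with density $\lambda_e>0$ has the same null sets as Lebesgue measure. Since $\Lambda_e\circ\sigma_e=\Lambda_e+1$, we have $\mu(\sigma_e(Z))=\mu(Z)$ for all intervals $Z\subseteq[0,\infty)$, and hence for all Borel sets. This proves the first claim.

By this claim and Lebesgue's differentiation theorem, almost every $\theta$ satisfies both $\Lambda_e'(\theta)=\lambda_e(\theta)$ and $\Lambda_e'(\sigma_e(\theta))=\lambda_e(\sigma_e(\theta))>0$. At such a point, differentiating $\sigma_e=\Lambda_e^{-1}\circ(\Lambda_e+1)$ gives $\sigma_e'(\theta)=\gamma_e(\theta)$. ∎

*Proof of Lemma 2.* The *arrival time* of a walk $(e_1,\dots,e_m)$ starting at $s$ is $g_{e_m}\circ\dots\circ g_{e_1}(a_s)\geq a_s$. Deleting a cycle does not increase it. So the minimum arrival time $a_v^*$ over all $s$-$v$-walks exists and is attained by a path. It is non-decreasing in $a_s$ and in the functions $g_e$. We have $a_s^*=a_s$, and splitting off the last arc of a walk shows that $a^*$ solves (5).

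Now let $a$ be any solution with departure time $a_s$. Induction along a path that attains $a_v^*$ gives $a_v\le a_v^*$. Every node $v\ne s$ has a tight incoming arc $uv$, and this arc satisfies $a_u<a_v$. Following tight arcs backwards from $v$ therefore ends at $s$. This yields an $s$-$v$-path of tight arcs with arrival time $a_v$, and hence $a_v\ge a_v^*$. ∎
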